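\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\cond}{\,\vert\,}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tp}{T_{\rm perm}}
\newcommand{\Tl}{T_{\rm low}}
\newcommand{\Ta}{T_{\rm ach}}
\newcommand{\To}{T_{\rm opt}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\begin{document}

\title{Cache-Enabled Broadcast Erasure Channels with State Feedback: The Permutation Bound Can Be Arbitrarily Loose, but Is Order-Optimal for Equal File Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server delivers files to $K$ cache-equipped users over a broadcast packet erasure channel with state feedback. Erasures are independent across users, with different probabilities. Under decentralized placement and distinct requests, the optimal delivery time is known to equal a permutation bound in several cases. We show that with unequal file sizes this bound can be too small by an unbounded factor, of order at least $\ln\ln K/\ln\ln\ln K$, even when all caches have the same size. This holds for arbitrary codes over any fixed packet alphabet, and for linear codes uniformly over all alphabets. For files of equal size, we determine the worst-case delivery time within a factor of $17$ for all erasure probabilities, cache sizes and library sizes. The lower bound in this second result allows coded and centralized placement, while the scheme uses decentralized placement.
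\end{abstract}

\section{Introduction}
Coded caching turns storage at the users into multicast opportunities \cite{mn14,mn15}. During a \emph{placement phase} the users store parts of a library. During a \emph{delivery phase} the server combines the requested files, and each user cancels the unwanted parts with its cache. On a broadcast packet erasure channel, state feedback creates similar opportunities, because the server learns which users have overheard which packets \cite{wang12,ggt13}.

Ghorbel, Kobayashi and Yang \cite{gky15} combined the two resources and found the rate region under decentralized placement for identical users. They then extended the converse to arbitrary erasure probabilities, cache sizes and file sizes \cite{gky16}. We call it the \emph{permutation bound}: it orders the users and gives each one the files, outputs and caches of its predecessors. They showed that it is tight for three users, for symmetric networks, and under a one-sided fairness condition. Without caches, Wang \cite{wang12} found numerically that the same bound is met in almost all the instances tested. We know of no published example in this model where it is not tight.

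This work asks whether the permutation bound describes networks with unequal users, at least up to a constant factor. Throughout, erasures are independent and each user requests one file. The answer depends on the file sizes: 1) with unequal sizes and decentralized placement, the bound can be loose by an unbounded factor, for arbitrary codes over a fixed alphabet and for linear codes over any alphabet; 2) with equal sizes, an explicit scheme is within a factor of $17$ of the best worst-case delivery time over all placements and codes, and of the permutation bound when the requests are distinct.

The first result has a simple cause. Pooling lets the cache of one user unmask a packet that another user has overheard. The bound therefore allows weak users to build up common side information from packets that also carry new data for strong users. We prove that separate users cannot do this efficiently.

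The closest constant-factor results concern other channels. For an error-free link with unequal caches, a factor of $12$ is given in \cite{wltl15}. For a symmetric multi-antenna channel with delayed channel knowledge, a factor of $4$ is given in \cite{ze17}. Erasure channels with unequal users and no feedback are studied in \cite{swt18}, which shows how data for strong users can ride on transmissions to weak users with caches.

Section~\ref{sec:model} gives the model and the results. Sections~\ref{sec:converse} and~\ref{sec:ach} contain the converse proofs and the scheme. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. Entropy and mutual information are measured in packets.

\section{System Model and Main Results}\label{sec:model}
\subsection{System model and definitions}
We use the model of \cite{gky15,gky16}. The library has $N$ independent uniform files. File $W_i$ consists of $\lfloor f_iF\rfloor$ packets from $\FF_q$, where $F\to\infty$. The cache $Z_k$ of user $k$ is a function of the library, and its size is at most a fraction $m_k\in[0,1]$ of the library size. After placement, user $k$ requests file $d_k$.

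In slot $t$ the server sends $X_t\in\FF_q$. User $k$ sees an erasure with probability $\delta_k\in(0,1)$, independently across users and slots, and otherwise receives $X_t$. The state $S_t\subseteq[K]$ is the set of users that receive $X_t$, and $Y_k^t$ denotes the first $t$ outputs of user $k$. For given requests, a code of length $n$ consists of
\begin{itemize}
\item encoders that compute $X_t$ from the library and $S^{t-1}$;
\item decoders that estimate $W_{d_k}$ from $(Y_k^n,Z_k,S^n)$.
\end{itemize}
A delivery time $T$ is achievable if there are codes with $n/F\to T$ and vanishing error probability. A code is \emph{linear} if, for every state history and cache pattern, $X_t$ is a linear function of the library over a fixed subfield of $\FF_q$. This allows packets to be split.

For $\Ic\subseteq[K]$, let $\delta_\Ic=\prod_{k\in\Ic}\delta_k$ and $m_\Ic=\sum_{k\in\Ic}m_k$. For a permutation $\pi$ of $[K]$, let $\Ic_j=\{\pi_1,\dots,\pi_j\}$.

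\subsection{Decentralized cache placement}
Under decentralized placement \cite{mn15}, user $k$ stores a uniformly random fraction $m_k$ of the packets of each file, rounded down, independently of the other users. Everyone knows the resulting pattern. Let $T^*$ be the infimum of achievable delivery times under this placement for the distinct requests $d_k=k$. The permutation bound \cite[Sec.~III]{gky16} is
\begin{equation}\label{eq:perm}
T^*\ \ge\ \Tp\triangleq\max_\pi\sum_{j=1}^K f_{\pi_j}\,\frac{\prod_{k\in\Ic_j}(1-m_k)}{1-\delta_{\Ic_j}} .
\end{equation}

\subsection{Main results}
For an integer $J\ge2$, put
\[
\kappa_i=2^{J^26^i}\ \ (0\le i\le J),\qquad R=\kappa_J,\qquad m=R^{-2},\qquad L=R^4,\qquad C=\lfloor R^2/J^2\rfloor .
\]
The network $\mathcal N_J$ has $C$ classes of $L$ users each, and $N=K=CL$. Every user has $m_k=m$. A user $k$ in class $c\in[C]$ has
\[
1-\delta_k=f_k=p_c\triangleq L^{-4(C-c)-2}.
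\]
Thus each file size is proportional to the link capacity of its user.

\begin{theorem}\label{th:gap}
The network $\mathcal N_J$ has $\Tp\le(6+4\ln J)C$. Under decentralized placement and the requests $d_k=k$, no delivery time below $CJ/2$ is achievable
\begin{enumerate}
\item by arbitrary codes, if $J$ exceeds a threshold that depends only on $q$;
\item by linear codes, for any $q$, if $J$ exceeds an absolute threshold.
\end{enumerate}
\end{theorem}
Since $\ln\ln K=J\ln6+O(\ln J)$, we obtain the following.
\begin{cor}
For every fixed $q$, the networks $\mathcal N_J$ satisfy $T^*/\Tp=\Omega(\ln\ln K/\ln\ln\ln K)$.
\end{cor}

Now let all $f_i=1$. Let $\To$ be the optimal worst-case delivery time, over all placements and all codes. The placement may be coded and may depend on the erasure probabilities. Let $\Kc_0=\{k:m_k\le1/2\}$. For $s\ge0$, sort the numbers $u_k(s)=(1-m_k)\delta_k^s$, $k\in\Kc_0$, as $u_{(1)}(s)\ge u_{(2)}(s)\ge\cdots$. With the convention $\max\emptyset=0$, define
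\begin{align}
\Psi(s)&=\sum_{j=1}^{|\Kc_0|}\prod_{l=1}^j u_{(l)}(s),\nonumber\\
\Ta&=2\max_{k\notin\Kc_0}\frac{1-m_k}{1-\delta_k}+\sum_{s=0}^\infty\min\{N,\Psi(s)\},\label{eq:Ta}\\
\Tl&=\max_\pi\sum_{j=1}^K\frac{\big(1-m_{\Ic_j}-\frac{j-1}N\big)_+}{1-\delta_{\Ic_j}}.\label{eq:Tl}
\end{align}

\begin{theorem}\label{th:equal}
For files of equal size and all $K$, $N$, $q$, $(\delta_k)$ and $(m_k)$,
\[
\Tl\le\To\le\Ta\le17\,\Tl .
\]
Decentralized placement and linear codes achieve every time above $\Ta$, for all requests.
\end{theorem}
Since $(1-m_\Ic)_+\le\prod_{k\in\Ic}(1-m_k)$, we also have the following.
\begin{cor}
For files of equal size and $N\ge K$, $\ \Tp\le T^*\le17\,\Tp$.
\end{cor}

The schemes in \cite{wang12,ggt13,gky15,gky16} are linear and use an alphabet that is large compared with $K$. Part 2 of Theorem~\ref{th:gap} covers them. The theorem makes no claim about nonlinear codes whose alphabet grows with $K$.

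\section{Converse for the Delivery Phase}\label{sec:converse}
We first prove Theorem~\ref{th:gap}. Fix a code of length $n=TF$ for $\mathcal N_J$. We may assume $T\le CJ$, so that
\[
mT\le1/J,\qquad T\le R^2 .
\]
Constants in $O(\cdot)$ depend only on $q$, and are absolute for linear codes. The symbol $o(1)$ refers to $J\to\infty$, with the same uniformity.

We shall select a class that receives at most a $1/C$ share of the information sent. We then build $J$ auxiliary receivers of increasing strength and show that each step between them uses up almost $F$ packets of this share.

\subsection{Preliminaries}
Call a packet \emph{crowded} if more than $2mL$ users of some class cache it. By the Chernoff bound, this has probability at most $Ce^{-R^2/3}=o(1)$. Attach to each slot $t$ independent marks $\omega_t,\omega_{0,t},\dots,\omega_{J,t}$, uniform on $[0,1]$. The \emph{environment} consists of the cache pattern, the values of the crowded packets, the states and the marks.

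Until Section~\ref{sec:low}, all information quantities are computed with the environment fixed. The symbol $\EE$ averages over the environment and over randomly chosen users. Let $W$ denote the packets that are not crowded. They are independent and uniform, and each $X_t$ is a function of $W$. In an expression concerning slot $t$, a process written without a time argument is taken at time $t-1$. A quantity $z_t$ is \emph{predictable} if it does not depend on the states and marks of slots $t,t+1,\dots$ We write
\[
\av{z_t}=\frac1F\,\EE\sum_{t=1}^nz_t .
\]

For $0\le c\le C$, let $A_c(t)$ consist of the packets $X_\tau$, $\tau\le t$, with $\omega_\tau\le L^{-4(C-c)}$. These observers are nested, so $\sum_{c=1}^C\av{I(X_t;A_c\cond A_{c-1})}\le T$. Fix a class $c$ with
\begin{equation}\label{eq:share}
\av{I(X_t;A_c\cond A_{c-1})}\le T/C .
\end{equation}
Put $p=p_c$ and $A=A_{c-1}$. The observer $A$ samples at rate $p/L^2$, so it holds at most $pF$ packets on average. The observer $A_c$ samples at rate $pL^2$.

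A \emph{group} of size $r$ is a list $D=(k_1,\dots,k_r)$ of independent uniform users from class $c$. We always write $k=k_1$. Let
\[
V_k(t)=(W_k,Z_k,Y_k^t),\qquad V_D(t)=(V_{k_1}(t),\dots,V_{k_r}(t)),\qquad
\av{z_t}_k=\frac1{pF}\,\EE\sum_{t:\,k\in S_t}z_t .
\]
For predictable quantities, $\av{z_t}_k=\av{z_t}$. This can fail for quantities that involve later transmissions, since the encoder chooses those after seeing $S_t$. Part (c) below handles such quantities. A process is \emph{increasing} if it determines its own past.

\begin{lemma}\label{le:count}
Let $D$ have size $r\le R$, let $Q$ be a variable that does not depend on the choice of $D$, and let each $\xi_t$ be a packet.
\begin{enumerate}
\item[(a)] For every environment, $\EE_D\,I(Q;V_D(0))\le3rm\,I(Q;W)$.
\item[(b)] Let $P,P'$ be increasing. Suppose that $P(t)$ contains $\xi_t$ whenever a specified mark of slot $t$ is at most $\theta$, and that $I(\xi_t;P'\cond P)$ is predictable. Then
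\[
\av{I(\xi_t;P'\cond P)}\le\frac{\EE\,I(P(n);P'(n))}{\theta F}.
\]
\item[(c)] Let $P_D$ be increasing and symmetric in the entries of $D$. Suppose that $P_D(t)$ contains $\xi_t$ whenever $D$ meets $S_t$. Then
\[
\av{I(\xi_t;Q\cond P_D)}_k\le\frac{\EE\,I(Q;P_D(n))}{rpF}+\frac2R .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is Shearer's argument \cite{shearer}. List the packets of $W$ as $w_1,w_2,\dots$ By independence, $I(Q;V_D(0))$ is at most the sum of $I(Q;w_l\cond w_1,\dots,w_{l-1})$ over the packets $w_l$ in $V_D(0)$. Each packet is cached or requested by at most $2mL+1\le3mL$ users of the class. It therefore lies in $V_D(0)$ with probability at most $3rm$.

(b) The quantity $I(P(t);P'(t))$ never decreases, and it grows by at least $I(\xi_t;P'\cond P)$ in a sampled slot. Take expectations.

(c) The expected number of slots in which $k_1$ and another entry of $D$ both lie in $S_t$ is at most $nr(p/L+p^2)\le2pF/R$. Each contributes at most one packet. By symmetry, the other slots with $k_1\in S_t$ contribute $1/r$ of the sum over the slots where exactly one entry lies in $S_t$. By the chain rule, that sum is at most $I(Q;P_D(n))$.
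\end{proof}

\subsection{Auxiliary receivers}
We first build an increasing process $B$ that contains everything the class has received. We enlarge it so that, given $B$, the caches of a random group are still uninformative. Put $\rho=6Rm$ and, for groups of size $R$, define
\[
\Pi(E\cond B)=\EE_D\,I(E;V_D(0)\cond B)-\rho\,I(E;W\cond B).
\]
This is a functional of the Gray--Wyner type \cite{gw74}. Start with a constant $B(0)$. In slot $t$, do the following.
\begin{enumerate}
\item Append $X_t$ if $A$ or any user of class $c$ receives it.
\item Append a randomized function $E$ of $W$ and the current $B$ that maximizes $\Pi(E\cond B)$. For a linear code, maximize only over linear functions of $W$.
\end{enumerate}
A finite-valued maximizer exists by Carath\'eodory's theorem, since for each value of $B$ the objective is the average of a continuous function of the posterior law of $W$. We select it using only the environment up to slot $t$. Maximality and the chain rule give
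\begin{equation}\label{eq:closed}
\EE_D\,I(E;V_D(0)\cond B(t))\le\rho\,I(E;W\cond B(t))
\end{equation}
for every $E$, or for every linear $E$ in the linear case. For $t=0$ this follows from Lemma~\ref{le:count}(a).

The process $B$ carries little information. The unconditional value $\Pi(B)$ falls by at most $\rho$ when a packet is appended, and does not fall in step 2. Lemma~\ref{le:count}(a) gives $\Pi(B(n))\le-\frac\rho2I(B(n);W)$. Hence $I(B(n);W)$ is at most twice the number of appended packets, and $\EE\,I(B(n);W)\le4Lpn$. By \eqref{eq:share} and Lemma~\ref{le:count}(b) with $P=A_c$ and $P'=B$,
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\av{I(X_t;B\cond A)}\le\frac TC+\av{I(X_t;B\cond A_c)}\le\frac TC+\frac{4T}L=\frac TC+o(1).
\end{equation}
In particular, $\Gamma=O(J)$.

Next we use conditionally independent copies, as in \cite{zy98}. Draw $\tilde X_t,\tilde X_{0,t},\dots,\tilde X_{J,t}$ from the law of $X_t$ given $B(t-1)$, each with fresh randomness. A copy keeps only what $B$ could predict about $X_t$. The $i$th auxiliary receiver is
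\[
U_i(t)=\big(A(t),\ (\tilde X_{i,\tau}:\tau\le t,\ \omega_{i,\tau}\le p\kappa_i)\big).
\]
All copies are independent given $\Omega=(W,B(n))$. Also $H(\tilde X_t\cond A)=H(X_t\cond A)$ and $H(\tilde X_t\cond\Omega)=H(X_t\cond B)$. Therefore $A(n)$ and any collection of copies carry at most
\begin{equation}\label{eq:copies}
H(A(n))+\sum I(X_t;B\cond A)
\end{equation}
packets of information about $\Omega$, with one term in the sum for each copy. Thus
\begin{equation}\label{eq:size}
\EE\,I(U_i(n);\Omega)\le(1+\kappa_i\Gamma)\,pF=O(\kappa_iJ)\,pF .
\end{equation}
By data processing, \eqref{eq:size} also bounds the information between $U_i(n)$ and any function of $\Omega$ and the other copies.

The next lemma lets us replace a transmitted packet by its copy. Its error term has order $m$, the size of one cache, although the group in it pools about $R$ caches. Let $\Lambda=\ln(1/m)$.

\begin{lemma}\label{le:copy}
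For every environment and every slot $t$, the following hold.
\begin{enumerate}
\item[(a)] If the size $r\le R$ of $D$ is a power of two, then $\EE_D\,I(X_t;V_D(0)\cond B)=O(rm)$.
\item[(b)] For $1\le i\le J$ and $Q=U_{i-1}(n)$,
\[
I(X_t;Q,V_k\cond U_i)\le O(\Lambda^2)\Big[I(\tilde X_t;Q,V_k\cond U_i)+\EE_{D\vert k}\,I(X_t;Q\cond B,V_D(0))\Big]+e_{k,t}.
\]
Here $e_{k,t}$ is predictable and $\EE_k\,e_{k,t}=O(m)$. The group $D$ has first entry $k$. Its size is $R$ for arbitrary codes, and is uniform on $\{R/2+1,\dots,R\}$ in the linear case.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendices~\ref{app:general} and~\ref{app:linear}.
\end{proof}

\begin{lemma}\label{le:main}
Uniformly for $1\le i\le J$, $\ \av{I(X_t;U_{i-1}(n),V_k\cond U_i)}_k=o(1)$.
\end{lemma}
\begin{proof}
Write $\kappa=\kappa_{i-1}$, so that $\kappa_i=\kappa^6$, and put $Q=U_{i-1}(n)$. Let $D'$ be a group of size $\kappa^3$ and let $D$ consist of its first $\kappa^2$ entries.

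We first bound what $D$ learns about $U_i(n)$. We have
\[
I(X_t;U_i(n)\cond A,V_D)\le I(X_t;V_{D'}\cond A)+I(X_t;U_i(n)\cond A,V_{D'}).
\]
The first term is predictable. It is at most $I(X_t;B\cond A)+I(X_t;V_{D'}(0)\cond B)$, because $B$ contains $A$ and the outputs of the class. Use Lemma~\ref{le:copy}(a) for this term, and Lemma~\ref{le:count}(c) with \eqref{eq:size} for the second. This gives
\[
\av{I(X_t;U_i(n)\cond A,V_D)}_k\le\Gamma+O(\kappa^3mT)+\frac{O(\kappa^6J)}{\kappa^3}+\frac2R=O(\kappa^3J).
\]
Expand $I(U_i(n);A(n),V_D(n))$ in time. Lemma~\ref{le:count}(a) bounds the initial term. The slots sampled by $A$ contribute at most $pF$ on average. Each other contributing slot is received by one of the $\kappa^2$ entries of $D$. By symmetry,
\begin{equation}\label{eq:group}
\frac{\EE\,I(U_i(n);V_D(n))}{pF}\le3\kappa^2m\,O(\kappa^6J)+1+\kappa^2\,O(\kappa^3J)=O(\kappa^5J).
\end{equation}

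Let $\tilde V_D(t)$ consist of $V_D(t)$ and the copies $\tilde X_\tau$ for the slots $\tau\le t$ in which $D$ meets $S_\tau$. By \eqref{eq:copies}, replacing $V_D$ by $\tilde V_D$ adds at most $1+\kappa^2\Gamma$ to the left side of \eqref{eq:group}. The copies $\tilde X_t$ and $\tilde X_{i,t}$ have the same joint law with the past. Hence Lemma~\ref{le:count}(b), with $P=U_i$, $P'=\tilde V_D$ and $\theta=p\kappa^6$, gives
\[
\av{I(\tilde X_t;\tilde V_D\cond U_i)}_k=\av{I(\tilde X_t;\tilde V_D\cond U_i)}=O(J/\kappa).
\]
Lemma~\ref{le:count}(c), with $P_D=(U_i,\tilde V_D)$, and \eqref{eq:size} give
\[
\av{I(\tilde X_t;Q\cond U_i,\tilde V_D)}_k\le O(\kappa J)/\kappa^2+2/R=O(J/\kappa).
\]
Adding these bounds shows that $\av{I(\tilde X_t;Q,V_k\cond U_i)}_k=O(J/\kappa)$.

The groups in Lemma~\ref{le:copy}(b) have size at least $R/2\ge\kappa^2$. For them, Lemma~\ref{le:count}(c) with $P_D=(B,V_D(0))$ gives $\av{I(X_t;Q\cond B,V_D(0))}_k=O(J/\kappa)$. Lemma~\ref{le:copy}(b) now bounds the required quantity by
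\[
O(\Lambda^2J/\kappa_0)+O(mT)=O\big(36^JJ^52^{-J^2}\big)+O(1/J)=o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:gap}}
Put $a_i=\av{I(X_t;U_i\cond V_k)}$. For $1\le i<J$, we estimate $I(U_i(n);V_k(n))$ in two ways. First consider
\[
\Xi(t)=I(U_i(t);V_k(t))+H(W_k\cond Z_k,Y_k^t,U_i(t)).
\]
In each slot, update user $k$ first and $U_i$ second. If $k$ receives $X_t$, then $\Xi$ changes by
\[
I(X_t;U_i\cond V_k)-I(X_t;W_k\cond Z_k,Y_k^{t-1},U_i)\ \ge\ I(X_t;U_i\cond V_k)-I(X_t;V_k\cond U_i).
\]
Appending a variable $\Delta$ to $U_i$ changes $\Xi$ by $I(\Delta;Z_k,Y_k^t\cond U_i)\ge0$.

Initially $\EE\,\Xi(0)\ge(1-o(1))\lfloor pF\rfloor$, since few packets of $W_k$ are crowded or cached by $k$. By Fano's inequality, the mean of the second term of $\Xi(n)$ is negligible compared with $pF$ as $F\to\infty$. We take $F$ large enough to absorb these errors in $o(1)$. Lemma~\ref{le:main} gives $\av{I(X_t;V_k\cond U_i)}_k=o(1)$. Therefore
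\begin{equation}\label{eq:lower}
\frac{\EE\,I(U_i(n);V_k(n))}{pF}\ge1+a_i-o(1).
\end{equation}

For the second estimate, keep $U_i(n)$ fixed and expand only $V_k(n)$ in time:
\[
I(U_i(n);V_k(n))\le I(U_i(n);V_k(0))+\sum_{t:\,k\in S_t}\Big[I(X_t;U_{i+1}\cond V_k)+I(X_t;U_i(n),V_k\cond U_{i+1})\Big].
\]
By Lemma~\ref{le:count}(a), \eqref{eq:size} and Lemma~\ref{le:main},
\begin{equation}\label{eq:upper}
\frac{\EE\,I(U_i(n);V_k(n))}{pF}\le O(m\kappa_iJ)+a_{i+1}+o(1)=a_{i+1}+o(1).
\end{equation}
Comparing \eqref{eq:lower} and \eqref{eq:upper} gives $a_{i+1}-a_i\ge1-o(1)$, uniformly in $i$.

The receiver $U_1$ contains $A$, and $U_J$ is generated from $B$ with fresh randomness. So Lemma~\ref{le:copy}(a) and \eqref{eq:Gamma} give
\[
(J-1)(1-o(1))\le a_J-a_1\le\av{I(X_t;B\cond A,V_k)}\le\Gamma+\av{I(X_t;V_k(0)\cond B)}\le\frac TC+o(1).
\]
Hence $T\ge CJ/2$ for large $J$.

It remains to bound $\Tp$. In any order, consider a user in position $j$ who is the $l$th member of its class $c$. Since $lp_c\le1$, we have $1-\delta_{\Ic_j}\ge1-(1-p_c)^l\ge lp_c/2$. Its term in \eqref{eq:perm} is thus at most $2(1-m)^j/l$. The terms with $l\le J^2$ sum to at most $2C(1+2\ln J)$. The others sum to at most $2/(mJ^2)\le4C$. This proves Theorem~\ref{th:gap}.

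\subsection{The lower bound in Theorem~\ref{th:equal}}\label{sec:low}
We return to ordinary conditional entropies and allow any placement. By \cite[Lemma~1]{gky15}, if $U$ is a function of the library and $\emptyset\ne\Jc\subseteq\Ic$, then
\begin{equation}\label{eq:gky}
\frac{H(Y_\Ic^n\cond U,S^n)}{1-\delta_\Ic}\le\frac{H(Y_\Jc^n\cond U,S^n)}{1-\delta_\Jc}.
\end{equation}
Fix $\pi$ and let $W^{(j)}$ be the files requested by $\Ic_j$. Fano's inequality gives
\[
H(W^{(j)}\cond W^{(j-1)},Z_{\Ic_j})\le H(Y_{\Ic_j}^n\cond W^{(j-1)},Z_{\Ic_j},S^n)-H(Y_{\Ic_j}^n\cond W^{(j)},Z_{\Ic_j},S^n)+o(F).
\]
Divide by $1-\delta_{\Ic_j}$ and sum over $j\le\min\{N,K\}$. By \eqref{eq:gky}, and since conditioning reduces entropy, the right sides telescope to at most $n+o(F)$.

As in \cite{wlg16}, we average over requests, here uniformly random distinct ones for these users. Given $W^{(j-1)}$ and $Z_{\Ic_j}$, the other $N-j+1$ files have joint entropy at least $F(N-j+1-Nm_{\Ic_j})_+$. By subadditivity, the average left side is at least $F(1-m_{\Ic_j}-(j-1)/N)_+$. The terms of \eqref{eq:Tl} with $j>N$ vanish, so $\To\ge\Tl$.

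\section{Achievability}\label{sec:ach}
\subsection{The token algorithm revisited}
We first serve the users in $\Kc_0$, with all $f_i=1$. We use the tokens of \cite{wang12,ggt13}, but schedule them by the number of times they have been sent. Each round then resembles the decentralized delivery of \cite{mn15,wltl15} with larger caches.

Identify linear combinations of library packets with their coefficient vectors. Let $\mathsf Y_k$ be the span of what user $k$ has cached or received. Let $\mathsf V_k$ be the sum of $\mathsf Y_k$ and the span of its requested packets. User $k$ has a list of \emph{tokens} $(v,\Jc)$, with labels $\Jc\subseteq\Kc_0\setminus\{k\}$. We maintain two properties:
\begin{enumerate}
\item $\mathsf Y_k$ and the token vectors of user $k$ span $\mathsf V_k$;
\item each token $(v,\Jc)$ has $v\in\mathsf V_j$ for every $j\in\Jc$.
\end{enumerate}
Initially the tokens are the missing requested packets, labelled by the users in $\Kc_0$ that cache them. A user with no tokens left can decode.

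In an \emph{uncoded round}, the server sends every library packet once, in $NF$ slots. A token is deleted if its owner receives the packet. Otherwise the receiving users in $\Kc_0$ join its label. Such rounds are used only before the first coded round.

In a \emph{coded round}, the server treats each nonempty $\Ic\subseteq\Kc_0$ in turn. For $k\in\Ic$, let $n_k$ be the number of tokens of user $k$ that had label $\Ic\setminus\{k\}$ at the start of the round. The server pools these tokens and sends $\max_kn_k+\lceil\sqrt F\rceil$ uniformly random linear combinations of them. It replaces the $n_k$ tokens of user $k$ by those among the first $n_k+\lceil\sqrt F\rceil$ combinations that $k$ missed. A combination sent in slot $t$ gets the label $(\Ic\setminus\{k\})\cup(S_t\cap\Kc_0)$.

Every pooled vector lies in $\mathsf V_k$ for all $k\in\Ic$, so property 2 is preserved. For property 1, expand the pooled vectors of the other users in the current tokens of user $k$, modulo $\mathsf Y_k$. In each transmitted combination, the resulting coefficients of the $n_k$ replaced tokens are independent and uniform. The first $n_k+\lceil\sqrt F\rceil$ coefficient rows have rank $n_k$ with probability at least $1-q^{-\sqrt F}$. In that event the replaced tokens are spanned by these combinations, the other tokens and $\mathsf Y_k$. By averaging, the coefficients can be fixed in advance.

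\subsection{Proposed delivery scheme}
Number the rounds $s=0,1,\dots$ Use an uncoded round while $\Psi(s)>N$, and coded rounds afterwards. Let $\Hc_s$ be a random set that contains each $k\in\Kc_0$ independently with probability $1-u_k(s)$. In either kind of round, each token accounts for one new independent channel state, apart from $o(F)$ extra tokens. By induction and the law of large numbers, user $k$ starts round $s$ with $F\Pr(\Hc_s=\Jc)+o(F)$ tokens of each label $\Jc\not\ni k$.

The normalized length of a coded round therefore tends to
\[
\sum_{\emptyset\ne\Ic\subseteq\Kc_0}\max_{k\in\Ic}\Pr(\Hc_s=\Ic\setminus\{k\})=\Psi(s).
\]
To see the equality, order the users by decreasing $u_k(s)$. The maximum is attained by the first user of $\Ic$. The sets whose first user is in position $j$ contribute the probability that $\Hc_s$ misses the first $j$ users, which is $\prod_{l\le j}u_{(l)}(s)$.

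After a large fixed number $s$ of rounds, repeat each remaining token until its owner receives it. This takes time $\sum_{k\in\Kc_0}u_k(s)/(1-\delta_k)$, which tends to zero as $s$ grows.

The remaining users, forming the set $\Kc_1$, are served using only their caches as side information. For $k\in\Ic\subseteq\Kc_1$, queue the packets requested by $k$ that are cached by exactly $\Ic\setminus\{k\}$ within $\Kc_1$. For each $\Ic$, send the sum of the heads of the nonempty queues, and advance a queue when its user receives the sum. That user has cached all other summands. With $P(\Ic)=\prod_{j\in\Ic}m_j\prod_{j\in\Kc_1\setminus\Ic}(1-m_j)$, the queue of user $k$ has $Ff_{d_k}P(\Ic)(1-m_k)/m_k+o(F)$ packets. Summing over $\Ic$ gives a time of at most
\begin{equation}\label{eq:arq}
\max_{k\in\Kc_1}\frac{f_{d_k}(1-m_k)}{m_k(1-\delta_k)} .
\end{equation}
Since $f_{d_k}=1$ and $m_k>1/2$, the two parts together give $\To\le\Ta$. Appendix~\ref{app:17} shows that $\Ta\le17\,\Tl$, which completes the proof of Theorem~\ref{th:equal}.

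\section{Numerical Examples}\label{sec:ex}
For identical users with $m\le1/2$ and $N\ge K$, \eqref{eq:Ta} equals $\sum_{j=1}^K(1-m)^j/(1-\delta^j)$. This is the optimal time under decentralized placement found in \cite{gky15}.

Next take $N=100$ files of equal size, one weak user with $(\delta,m)=(3/4,1/2)$, and nine strong users with $(\delta,m)=(1/4,0)$. Then $\Psi(0)=9.5$, and the later rounds add less than $1.65$. Putting the strong users first in \eqref{eq:Tl} gives
\[
9.46\le\To\le11.15 .
\]
Sending the error-free coded multicast at the rate of the weak user would take time $38$.

Finally, the scheme behind \eqref{eq:arq} works for any positive cache sizes and any file sizes. Applied to all users of $\mathcal N_J$, it takes time at most $1/m\le2CJ^2$. So $CJ/2\le T^*\le2CJ^2$ for fixed $q$ and large $J$, while $\Tp=O(C\ln J)$. These networks are extremely large. They rule out a general formula, but do not show a large loss at practical sizes.

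\section{Conclusions}\label{sec:concl}
With independent erasures and decentralized caches, the permutation bound does not give the delivery time within any universal factor. We proved this for arbitrary codes over a fixed alphabet and for linear codes over all alphabets. Unequal file sizes are necessary for this failure. With equal sizes, decentralized placement and a linear scheme are within a factor of $17$ of the best worst-case time over all placements and codes.

We have not determined the delivery time for general file sizes, or how fast the largest gap grows with $K$. It also remains open whether nonlinear codes with very long packets can avoid the gap.

\appendix
\section*{Remaining Proofs}
\subsection{Proof of Lemma~\ref{le:copy} for arbitrary codes}\label{app:general}
Here $\mathrm{KL}$ denotes relative entropy in nats. Fix a value $b$ of $B(t-1)$ and work in $L^2$ of the law of $W$ given $b$. Let $\mathsf P_D$ be conditional expectation given $V_D(0)$.

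We first pass from information to variance by a standard perturbation \cite{ag76}. Let $f(W)$ have mean zero. Apply \eqref{eq:closed} to a variable $E=\pm1$ with conditional mean $\epsilon f(W)$ when $B=b$, and mean zero otherwise. Comparing the terms of order $\epsilon^2$ gives
\[
\EE_D\|\mathsf P_Df\|^2\le\rho\|f\|^2
\]
for groups of size $R$. Thus the positive operator $\bar{\mathsf P}=\EE_D\mathsf P_D$ has norm at most $\rho$ on mean-zero functions.

Let $D'$ consist of the first $r$ entries of $D$, where $r$ divides $R$, and put $\bar{\mathsf P}_{D'}=\EE[\mathsf P_D\cond D']$. The list $D$ consists of $R/r$ independent blocks. The centered conditional means of $\mathsf P_Df$ given these blocks are orthogonal and have equal mean squares. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\EE_{D'}\|\bar{\mathsf P}_{D'}f\|^2\le\|\bar{\mathsf P}f\|^2+\frac rR\,\EE_D\|\mathsf P_Df\|^2\le(36m+6rm)\|f\|^2 .
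\end{equation}
Let $\lambda_x=\Pr(X_t=x\cond b)$ and $f_x=1\{X_t=x\}-\lambda_x$, so that $\|f_x\|^2\le\lambda_x$. Define the predictable quantity
\[
\chi^2_{D'}=\sum_b\Pr(B=b)\sum_{x:\,\lambda_x>0}\frac{\|\bar{\mathsf P}_{D'}f_x\|^2}{\lambda_x}.
\]
By \eqref{eq:bessel}, $\EE_{D'}\chi^2_{D'}\le42qrm$. Since $\mathsf P_{D'}=\mathsf P_{D'}\bar{\mathsf P}_{D'}$, we have $\|\mathsf P_{D'}f_x\|\le\|\bar{\mathsf P}_{D'}f_x\|$. Relative entropy is at most the $\chi^2$-divergence, so $I(X_t;V_{D'}(0)\cond B)\ln q\le\chi^2_{D'}$. This proves (a).

For (b) we need an approximate triangle inequality.
\begin{lemma}\label{le:triangle}
Let $\mu,\nu,\beta,\alpha$ be laws on a finite set, let $u=\mu/\alpha$ satisfy $\EE_\mu u\le q$, and let $\Lambda\ge1$. Then
\[
\mathrm{KL}(\mu\|\alpha)\le204\big[\Lambda^2\mathrm{KL}(\mu\|\nu)+\chi^2(\nu\|\beta)+\Lambda^2\mathrm{KL}(\beta\|\alpha)\big]+2qe^{-2\Lambda}.
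\]
\end{lemma}
\begin{proof}
Put $G=\mathrm{KL}(\mu\|\alpha)$ and $g=\min\{\Lambda,\ln\frac{1+u}2\}$, with $g=0$ where $\alpha=0$. Then $|g|\le\Lambda$, and $\EE_\alpha g\le0$ by Jensen's inequality. Also $|g|\le|\sqrt u-1|$, because $v\mapsto\ln\frac{1+v^2}2$ is $1$-Lipschitz. Since $2g\ge\min\{2\Lambda,\ln u\}\ge\ln u-ue^{-2\Lambda}$,
\[
G\le2(\EE_\mu g-\EE_\alpha g)+qe^{-2\Lambda}.
\]
For laws $\eta,\eta'$, write $\|g\|_\eta^2=\EE_\eta g^2$ and $h(\eta,\eta')=\|\sqrt\eta-\sqrt{\eta'}\|_2\le\sqrt{\mathrm{KL}(\eta\|\eta')}$. The triangle and Cauchy--Schwarz inequalities give
\[
\|g\|_{\eta'}\le\|g\|_\eta+\Lambda h(\eta,\eta'),\qquad
|\EE_\eta g-\EE_{\eta'}g|\le h(\eta,\eta')\,(\|g\|_\eta+\|g\|_{\eta'}).
\]
Put $h_1=h(\mu,\nu)$, $h_2=h(\beta,\alpha)$, $\chi=\sqrt{\chi^2(\nu\|\beta)}$ and $d=\Lambda h_1+\chi+\Lambda h_2$. We have $\|g\|_\alpha\le\sqrt G$ and hence $\|g\|_\mu\le2\Lambda\sqrt G$. Pass from $\mu$ to $\nu$ to $\beta$ to $\alpha$, using $|\EE_\nu g-\EE_\beta g|\le\chi\|g\|_\beta$ in the middle step:
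\[
\EE_\mu g-\EE_\alpha g\le h_1(4\Lambda\sqrt G+\Lambda h_1)+\chi(\sqrt G+\Lambda h_2)+h_2(2\sqrt G+\Lambda h_2)\le4d\sqrt G+d^2 .
\]
Since $8d\sqrt G\le G/2+32d^2$, we get $G\le68d^2+2qe^{-2\Lambda}$. Finally, $d^2$ is at most three times the bracket in the statement.
\end{proof}

Let $M=(Q,V_k,U_i)$. Generate $\hat X$ by completing $k$ to a random group $D$ of size $R$ and sampling from the law of $X_t$ given $(B,V_D(0))$. Generate $X^\circ$ from the law of $X_t$ given $U_i$. Both use fresh randomness. Let $\mu,\nu,\beta,\alpha$ be the laws of
\[
(M,X_t),\qquad(M,\hat X),\qquad(M,\tilde X_t),\qquad(M,X^\circ).
\]
Then $\mathrm{KL}(\mu\|\alpha)=I(X_t;Q,V_k\cond U_i)\ln q$. The ratio $u$ is at most the reciprocal of the probability of $X_t$ given $U_i$, so $\EE_\mu u\le q$. The three divergences are bounded as follows.
\begin{itemize}
\item The pair $(B,V_D(0))$ determines $V_k$, and $U_i$ is independent of $(Q,W)$ given $B$. Convexity and data processing give $\mathrm{KL}(\mu\|\nu)\le\EE_{D\vert k}\,I(X_t;Q\cond B,V_D(0))\ln q$.
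\item Given $W$ and $B=b$, both $\hat X$ and $\tilde X_t$ are independent of $M$. Their laws are $\lambda_x+\bar{\mathsf P}_kf_x$ and $\lambda_x$. Data processing gives $\chi^2(\nu\|\beta)\le\chi^2_k$.
\item The pairs $(\tilde X_t,U_i)$ and $(X_t,U_i)$ have the same law. Thus $\mathrm{KL}(\beta\|\alpha)=I(\tilde X_t;Q,V_k\cond U_i)\ln q$.
\end{itemize}
Lemma~\ref{le:triangle} proves (b) with $e_{k,t}=(204\chi_k^2+2qm^2)/\ln q$.

\subsection{Proof of Lemma~\ref{le:copy} for linear codes}\label{app:linear}
Up to known constants, all variables are now linear functions of $W$ and independent uniform symbols. Two such variables have a \emph{common part}, given by the intersection of their coefficient spaces. It is a function of each of them, and they are independent given it.

Fix any such variable $M$, and let $E$ be the common part of $(X_t,B)$ and $(M,B)$. It is a linear function of $W$, and $H(E\cond B)=I(X_t;M\cond B)$. For a fresh group $D''$ of size at most $R$, \eqref{eq:closed} and $\rho\le1/2$ give
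\begin{equation}\label{eq:robust}
I(X_t;M\cond B)\le2\,\EE_{D''}H(E\cond B,V_{D''}(0))\le2\,\EE_{D''}I(X_t;M\cond B,V_{D''}(0)).
\end{equation}
Also by \eqref{eq:closed}, $\EE_D\,I(X_t;V_D(0)\cond B)\le\rho$ for groups of size $R$.

For (a), let $M=V_D(0)$ with $D$ of size $r$, and average \eqref{eq:robust} over the sizes $0,r,\dots,R-r$ of $D''$. The chain rule gives the bound $2\rho r/R=12rm$.

For (b), let $E_0$ be the common part of $X_t$ and $B$. It is also a function of $\tilde X_t$, and $X_t$ is independent of $(B,U_i)$ given $E_0$. Since $U_i$ is independent of $(Q,W)$ given $B$,
\begin{align*}
I(X_t;Q,V_k\cond U_i)&=I(E_0;Q,V_k\cond U_i)+I(X_t;Q,V_k\cond U_i,E_0)\\
&\le I(\tilde X_t;Q,V_k\cond U_i)+I(X_t;Q,V_k(0)\cond B).
\end{align*}
Apply \eqref{eq:robust} to the last term, with the size of $D''$ uniform on $\{R/2,\dots,R-1\}$, and put $D=(k,D'')$. That term is at most
\[
2\,\EE_{D\vert k}\,I(X_t;Q\cond B,V_D(0))+e_{k,t},\qquad e_{k,t}=2\,\EE_{D''}I(X_t;V_k(0)\cond B,V_{D''}(0)).
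\]
By the chain rule, $\EE_k\,e_{k,t}\le4\rho/R=24m$. No constant depends on $q$.

\subsection{Proof that $\Ta\le17\,\Tl$}\label{app:17}
The first term of \eqref{eq:Tl} shows that $\Tl\ge(1-m_k)/(1-\delta_k)$ for every $k$. So the first term of \eqref{eq:Ta} is at most $2\Tl$, and we may assume $\Kc_0\ne\emptyset$. Put $H=\min\{N,\Psi(0)\}$ and $b_k=-\ln\delta_k$. The function $\Psi$ is continuous and decreases to zero, so
\begin{equation}\label{eq:split}
\Ta\le2\Tl+H+\int_0^\infty\min\{H,\Psi(s)\}\,ds .
\end{equation}
If $\Psi(s)\ge h>j-1$, then $|\Kc_0|\ge j$ and $h\le j-1+u_{(j)}(s)/(1-u_{(j)}(s))$. Hence at least $j$ users have $1/u_k(s)\le1+1/(h-j+1)$. These users satisfy
\begin{equation}\label{eq:level}
m_k\le\frac1{h-j+2},\qquad b_ks\le\frac1{h-j+1}.
\end{equation}

\emph{The term $H$.} We claim that $H\le6\Tl$. For $H\le3$ this follows from $\Tl\ge1/2$. Otherwise let $j=\lceil H/3\rceil\ge2$, and start the order with $j$ users given by \eqref{eq:level} for $s=0$ and $h=H$. Since $N\ge H$,
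\[
\Tl-\frac H6\ge j-\frac{j(j+1)}{2(H-j+2)}-\frac{j(j-1)}{2H}-\frac H6 .
\]
The right side is concave in $H\in[3j-3,3j]$. Its endpoint values are $(j^2+j-3)/(12j-6)$ and $(j+2)/12$, both positive.

\emph{Levels up to $6$.} Let $b=\min_{k\in\Kc_0}b_k$. Then $\Psi(s)\le1/(e^{bs}-1)$ and $1/b\le2\Tl$. Therefore
\[
\int_0^\infty\min\{6,\Psi(s)\}\,ds\le\frac{6\ln(7/6)+\ln7}{b}\le\frac{23}4\,\Tl .
\]

\emph{Levels above $6$.} Put $w_j=3j(j+1)$ and $h_j=w_j+j-1$, so that $h_1=6$. Consider only the indices with $h_j<H$. Define $s_j>0$ by $\Psi(s_j)=h_j$, and put $\alpha_j=1/(w_js_j)$. By \eqref{eq:level}, the set $\mathcal A_j=\{k:m_k\le1/w_j,\ b_k\le\alpha_j\}$ has at least $j$ members.

Choose distinct users $\pi_1,\pi_2,\dots$ in turn, taking $\pi_j$ from the set $\mathcal A_l$ for which $\alpha_l$ is smallest among $l\ge j$. Then $m_{\pi_j}\le1/w_j$, and $b_{\pi_i}\le\alpha_j$ for all $i\le j$. Hence
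\[
m_{\Ic_j}+\frac{j-1}N\le\frac j{3(j+1)}+\frac{j-1}{3j(j+1)}\le\frac13,\qquad
\frac1{1-\delta_{\Ic_j}}\ge\frac1{j\alpha_j}=3(j+1)s_j .
\]
It follows that $\Tl\ge\sum_j2(j+1)s_j$. The part of the integral in \eqref{eq:split} above level $6$ is at most
\[
\sum_j(h_{j+1}-h_j)s_j=\sum_j(6j+7)s_j\le\frac{13}4\,\Tl .
\]
Adding the four bounds gives $\Ta\le(2+6+\frac{23}4+\frac{13}4)\Tl=17\,\Tl$.

\end{document}
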